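\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{observation}{Observation}

\begin{document}
\title{The Capacity Constrained Route Planner with Shortest Path Tie-Breaking Is EXPTIME-Complete for Two Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
An evacuation plan tells every person in a building when to leave and which route to take. A standard heuristic, the \emph{Capacity Constrained Route Planner (CCRP)}, repeatedly reserves a route that reaches an exit earliest. Its running time grows with the number $p$ of people. For a single source, Mishra, Mazumdar and Pal computed its plan with a number of operations bounded independently of $p$, and asked for an extension to several sources.

We prove that no polynomial time extension can reproduce CCRP. Let ties be broken in favor of shortest routes without intermediate delay, the rule under which CCRP produces their plan. With two sources, unit capacities, an acyclic network with $m$ edges and numbers written in binary, approximating the evacuation time of CCRP within a factor $m^{1-\epsilon}$ is EXPTIME-complete. Unconditionally, no multitape Turing machine does it in time $p^{1-\epsilon}$ times a polynomial in the input length. We also give an extension to any number of sources that is polynomial in the network size, the travel times and $\log p$, for acyclic networks in which people wait only at their sources. Finally, if ties are left to Dijkstra's algorithm, finding the exact evacuation time of CCRP is PSPACE-complete, even for one source, unit capacities and polynomially bounded travel times.
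\end{abstract}

\section{Introduction}
When a building or a city has to be emptied, many people compete for a few corridors and exits. The planner is given a graph, with a capacity and a travel time for every edge and a number of people at every source. It has to assign routes and departure times so that the last person is out early.

CCRP \cite{lu} does this greedily. It finds a route with the earliest arrival time, reserves it for as many people as fit, and repeats. This can take $p$ iterations for $p$ people, and $p$ is usually much larger than the graph. Mishra, Mazumdar and Pal \cite{mmp} observed that with one source these iterations repeat a short list of paths. Their algorithm SSEP finds the list directly and obtains the evacuation time from a formula. They proposed to extend it to several sources and sinks.

There are good reasons to expect such an extension. The network does not change with time, and until some source runs empty, all the sources act like a single one. Moreover, an \emph{optimal} plan for any number of sources can be found in polynomial time \cite{ht}. So it is possible to do at least as well as CCRP. The question is whether one can find out what CCRP itself will do without running it.

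The answer depends on how CCRP chooses among routes with the same arrival time. We study two rules, defined in Section~\ref{sec:model}. The \emph{shortest path rule} prefers a shortest route without intermediate delay. With one source it gives exactly the plan of SSEP. The \emph{Dijkstra rule} takes the route that Dijkstra's algorithm returns. Our results are the following.

\begin{enumerate}
\item Under the shortest path rule, two sources make the problem provably intractable (Theorems~\ref{thm:exp} and~\ref{thm:time}). Approximating the evacuation time of CCRP within a factor $m^{1-\epsilon}$ is EXPTIME-complete, even in acyclic networks with unit capacities. On multitape Turing machines, the factor $p$ in the running time cannot be lowered to $p^{1-\epsilon}$. No unproved assumption is needed. The construction uses exponentially large travel times.
\item Suppose that the network is acyclic and people wait only at their sources, a setting in which the first result also holds. Then large travel times are the only obstacle. For any number of sources, the plan under the shortest path rule can be computed in time polynomial in the input length and the largest travel time (Theorem~\ref{thm:alg}).
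\item Under the Dijkstra rule, finding the exact evacuation time is PSPACE-complete already for one source, unit capacities and polynomially bounded travel times (Theorem~\ref{thm:pspace}).
\end{enumerate}

\section{Related Work}
Ford and Fulkerson \cite{ff} showed that for one source and one sink it is optimal to repeat a fixed set of paths over time. Hoppe and Tardos \cite{ht} gave a polynomial time algorithm for several sources and sinks. Faster versions are due to Schl\"oter et al. \cite{sst} and Anapolska et al. \cite{anapolska}.

Lu et al. \cite{lu} introduced CCRP. Yin \cite{yin} made it faster at the price of changing the plan. Gupta and Sarda \cite{gupta} keep the plan and reuse work between iterations. Min and Neupane \cite{min} gave a formula for the evacuation time along disjoint paths, on which SSEP \cite{mmp} is based. We know of no earlier lower bound for reproducing the result of CCRP.

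Such lower bounds are known for other algorithms. Disser and Skutella \cite{disser} showed that runs of the simplex method and of the successive shortest path algorithm can decide any problem in NP. Adler et al. \cite{adler} and Fearnley and Savani \cite{fearnley} proved PSPACE-completeness for certain pivot rules. These algorithms use polynomial space. CCRP can reach EXPTIME because its table of reservations can be exponentially large.

We use several known ideas. Cheriyan and Maheshwari \cite{cheriyan} showed that a greedy blocking flow can evaluate a circuit. Periodic or succinct inputs often raise the complexity of a problem \cite{orlin,py}. Lemma~\ref{lem:circuit} adapts the block hierarchy of Hennie and Stearns \cite{hs}, and stacks have been built from delay lines before \cite{huang}. The gadget that creates our approximation gap is a Braess graph \cite{roughgarden}. The new step is to obtain feedback from a rule that always prefers the shorter route.

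Under the Dijkstra rule, single source CCRP resembles the sequential construction of equilibria in the packet routing games of Scarsini et al. \cite{scarsini} and Schmand et al. \cite{schmand}. Those papers study the quality of the equilibria.

\section{Problem Definition and Model}\label{sec:model}
The network is a directed graph with $m$ edges and a sink $t$. Several sinks can be merged into one. Every edge has a positive integer capacity and a nonnegative integer travel time. There are $k$ sources, holding $p$ people in total. All numbers are written in binary, and time is discrete. As in SSEP, a node capacity bounds the number of people passing per unit time, so it can be modeled by splitting the node. Our lower bounds do not need node capacities.

\begin{definition}
A \emph{slot} is an edge together with a time of entering it. A \emph{route} is a path from a source to $t$ with a slot for each edge, where no edge is entered before its tail is reached. It is \emph{direct} if there is no waiting after leaving the source. The \emph{length} of a direct route is its total travel time. A route is \emph{available} if its source is not empty and each of its slots is reserved for fewer people than the capacity of the edge.
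\end{definition}

CCRP repeats the following two steps while some source is not empty.
\begin{enumerate}
\item Choose an available route with the earliest arrival time.
\item Reserve it for as many people as its source and its slots allow.
\end{enumerate}
The arrival times never decrease. We call the iterations with arrival time $\theta$ \emph{round $\theta$}. The \emph{evacuation time} is the time of the last arrival.

Step 1 needs a rule for ties. With one sink there is a plan that maximizes the number of people evacuated by every time simultaneously \cite{baumann}. With unit capacities, its routes in order of arrival form a valid run of the two steps. So unrestricted tie-breaking would include the optimal plan.

\begin{definition}
Under the \emph{shortest path rule}, if some available route with the earliest arrival time is direct, a shortest such route is chosen. All other ties are broken arbitrarily.
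\end{definition}

\begin{definition}
Under the \emph{Dijkstra rule}, Dijkstra's algorithm labels every node with its earliest arrival time, entering each edge at the first slot with spare capacity. As usual, the predecessor of a node changes only when its label strictly improves. The route follows the predecessors. Nodes with equal labels may be scanned in any order.
\end{definition}

In the \emph{no-wait variant} of CCRP, only direct routes are allowed.

\section{The Shortest Path Rule with Small Travel Times}
Fix a set of nonempty sources. Break ties between paths of equal length by a fixed order, for example by adding $2^{-j}$ to the weight of the $j$th edge. Let $G_1$ be the network. Given $G_i$, let $P_i$ be its shortest path from a nonempty source to $t$, and let $C_i$ be the smallest capacity on $P_i$. Subtract $C_i$ along $P_i$ and delete the edges of capacity zero to get $G_{i+1}$. This stops after $r\le m$ paths. For one source, it is the construction used by SSEP.

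\begin{observation}\label{obs:block}
Let $Q$ be a route from a nonempty source that does not lie in $G_i$. Then $Q$ has a slot on an edge $e$ whose capacity equals $\sum_{l<i,\ e\in P_l}C_l$. Moreover, for each $l$ in this sum, the direct route along $P_l$ through this slot leaves no earlier than $Q$ and arrives no later than $Q$.
\end{observation}
\begin{proof}
Let $j<i$ be the largest index such that $Q$ lies in $G_j$. Take an edge $e$ of $Q$ that is deleted in $G_{j+1}$. Its capacity is used up by paths $P_l$ with $l\le j$. For such $l$, the path of $Q$ lies in $G_l$, and the parts of $P_l$ before and after $e$ are shortest paths in $G_l$.
\qed
\end{proof}

The next lemma is the equivalence found in \cite{mmp}, with the tie rule made explicit.

\begin{lemma}\label{lem:ssep}
With one source, the shortest path rule and the fixed order above, round $\theta$ sends $C_i$ people along each $P_i$ of length at most $\theta$, and nobody else, until the source is empty.
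\end{lemma}
\begin{proof}
Use induction on the iterations. After $P_1,\dots,P_{i-1}$ have been used in round $\theta$, every available route arriving at time $\theta$ lies in $G_i$, by Observation~\ref{obs:block}. If $G_i$ has no path of length at most $\theta$, the round ends. Otherwise $P_i$ is chosen. It has room for $C_i$ people, since $P_1,\dots,P_r$ together respect the capacities. It has no more room, by the observation applied to $P_i$ and $G_{i+1}$.
\qed
\end{proof}

\begin{theorem}\label{thm:alg}
Let the network be acyclic, with any number of sources, and let $L\ge1$ bound the length of every path. A plan of the no-wait variant under the shortest path rule can be computed with a number of arithmetic operations polynomial in $m$ and $L$, independently of $p$.
\end{theorem}
\begin{proof}
Suppose that no source runs empty from round $\theta_0$ on, and define $P_i$ for the nonempty sources. Put $\theta_i=\theta_0+2iL$. We claim that from round $\theta_i$ on, the first $i$ iterations of each round send $C_1,\dots,C_i$ people along $P_1,\dots,P_i$.

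Assume this for $i-1$, and consider a round $\theta\ge\theta_{i-1}+L$. The routes named in Observation~\ref{obs:block} arrive in $[\theta-L,\theta]$, so they have been reserved after the first $i-1$ iterations. All further routes of the round therefore lie in $G_i$.

Now let $\theta\ge\theta_i$. Rounds before $\theta-L$ share no slot with round $\theta$. A route in $G_i$ from a round before $\theta$ enters any edge of $P_i$ earlier than $P_i$ does in round $\theta$, because the rest of $P_i$ is a shortest path in $G_i$. So the slots of $P_i$ carry only reservations along $P_1,\dots,P_{i-1}$. As in Lemma~\ref{lem:ssep}, $P_i$ is chosen and takes exactly $C_i$ people. This proves the claim. Since $G_{r+1}$ has no path, all rounds from $\theta_r+L$ on are identical up to a shift in time.

The algorithm simulates the rounds one by one. When $(2m+2)L+1$ rounds have passed without a source running empty, it computes by division how many further rounds all sources survive. It skips these rounds, updates the sources, and shifts the reservations of the last $L$ rounds. In total it simulates $O(kmL)$ rounds. Each has at most $m(L+1)+k$ iterations, since an iteration fills a slot or empties a source. Each iteration is a shortest path computation on $m(L+1)$ slots.
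\qed
\end{proof}

\section{The Two Source Problem}
In this section CCRP follows the shortest path rule. We show that the dependence on the travel times in Theorem~\ref{thm:alg} cannot be removed.

\subsection{An Important Observation}
We first describe the idea informally. Consider an exit that admits one person per round and has a short route and a long route. The long route is used exactly when the short one is blocked, and it may then block other routes. This is a logic gate. But it passes a signal only from a shorter route to a longer one, so with fixed lengths the gates cannot form a cycle.

We therefore make the lengths grow. The second source fills the exits for a long time, and meanwhile the early departure slots of the first source stay unused. Afterwards, we give the gates access only to these old slots. They use them from the latest to the earliest, through longer and longer detours. A route that is long in one round then counts as short two rounds later, and a signal can circulate for exponentially many rounds.

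\subsection{Machines as Rule Systems}
A \emph{delay circuit} has no inputs and consists of NAND gates and delay elements, with a delay element on every cycle. An element of length $d$, a power of two, outputs at step $\theta$ its input at step $\theta-d$. It outputs $0$ when $\theta<d$.

Fix a multitape Turing machine $M$. Let $\omega$ be an input with $|\omega|\le2^q$ on which $M$ halts within $2^q$ steps. In this section, $\mathrm{poly}$ means a polynomial in $q+|\omega|$.

\begin{lemma}\label{lem:circuit}
In time $\mathrm{poly}$ one can construct a delay circuit and a number $H_0=O(q2^q)$ with the following property. If $M$ rejects $\omega$, the output is always $0$. If $M$ accepts $\omega$, the output is $1$ from step $H_0$ on.
\end{lemma}
\begin{proof}
Gates and elements of length one implement a controller with $\mathrm{poly}$ bits of state, including a step counter. An element of length $2^j$, fed back through a multiplexer, stores a block of $2^j$ bits. In step $\theta$ the controller can read or overwrite bit $\theta\bmod2^j$.

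Represent each tape by two stacks of bits with bottom markers. Writing $\omega$ and running $M$ takes $O(2^q)$ stack operations. A stack is kept in levels $0,\dots,q+O(1)$, with its top at level $0$. Level $j$ holds up to four blocks of $2^j$ bits, and the controller records their order. Before a push onto a full level $j$, its two oldest blocks are merged and pushed onto level $j+1$. Before a pop from an empty level $j$, a block is popped from level $j+1$ and split. Copying for a merge or a split takes $2^{j+1}$ steps.

After an operation that calls level $j+1$, level $j$ holds one or three blocks, so its next operation makes no call. Its first operation makes none either. Hence level $j$ performs $O(2^{q-j})$ operations, and the total time is $O(q2^q)$. The controller sets the output permanently when $M$ accepts.
\qed
\end{proof}

\begin{definition}
A \emph{rule system} has a finite set of \emph{signals}, among them a start signal $I$ and an output signal. A \emph{rule} is written $w\leftarrow(a_1,\delta_1),\dots,(a_r,\delta_r)$, with a \emph{head} $w\ne I$ and $r\ge1$ \emph{premises}. The signal $I$ holds on a given interval, and no signal holds before it. Any other signal $w$ holds at time $\theta$ exactly when, for some rule with head $w$, every $a_i$ holds at time $\theta-\delta_i$.
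\end{definition}

\begin{lemma}\label{lem:rules}
In time $\mathrm{poly}$ one can construct a rule system and numbers $\Delta,B,H\le2^q\,\mathrm{poly}$ with the following properties, where $\sigma=\Delta+2$.
\begin{enumerate}
\item Every delay is at least $6$ and is congruent to $2$ modulo $4$. The largest is $\Delta$. Different premises on the same signal have different delays.
\item $I$ holds exactly on $[\sigma,\sigma+B)$, where $4\mid B$ and $\sigma+B\le H$.
\item If $M$ rejects $\omega$, the output never holds. Otherwise it holds from time $H$ on.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $I$ hold only at time $0$, and allow zero delays. Put $J_0=I$ and add the rules $J_{j+1}\leftarrow(J_j,0)$ and $J_{j+1}\leftarrow(J_j,2^j)$. Then $J_j$ holds on $[0,2^j)$.

Represent every value $c$ of the circuit by two signals $c$ and $\bar c$. A NAND gate $c$ with inputs $a,b$ gets the three rules
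\[
c\leftarrow(\bar a,0);\qquad c\leftarrow(\bar b,0);\qquad \bar c\leftarrow(a,0),(b,0).
\]
A delay element $c$ of length $2^j$ with input $a$ gets the three rules
\[
c\leftarrow(a,2^j);\qquad \bar c\leftarrow(\bar a,2^j);\qquad \bar c\leftarrow(J_j,0).
\]
This system simulates the circuit. Its signals can be ordered as $w_0=I,w_1,\dots,w_{g-1}$ so that every premise with delay zero precedes its head.

Number the premises $h=1,\dots,R$, and put $A=4R+8$ and $B=gA$. Suppose premise $h$ is $(w_j,\delta)$ and its head is $w_i$. Add a signal $c_h$ with the rule $c_h\leftarrow(w_j,4h+2)$, and replace the premise by
\[
\bigl(c_h,\ B\delta+(i-j)A-4h-2\bigr).
\]
The number $B\delta+(i-j)A$ is a multiple of $4$ and is at least $A$, so property 1 holds. Let $I$ hold on $[0,B)$. By induction on time, $w_i$ now holds at $\theta$ exactly when it previously held at $\lfloor(\theta-iA)/B\rfloor$. Finally, shift the start interval by $\sigma$ and take $H=\sigma+(H_0+1)B$.
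\qed
\end{proof}

\subsection{Construction of the Network}
Let $K$ be a positive integer, to be chosen later. Let $W$ be the least even number with $W\ge4(H+6)$ and $W\ge K$. Define
\[
\psi(j)=j-4\lfloor j/2\rfloor,\qquad \Lambda(\theta)=3\sigma+4\lfloor\theta/2\rfloor,\qquad C=\Lambda(W)=3\sigma+2W.
\]
For convenience, \emph{the clock starts at time $-C$}. Every edge has capacity one, and its travel time is zero unless stated otherwise. The sources are $s$ and $s'$. An \emph{exit} is a node whose only outgoing edge leads to $t$, so it admits one person per round. The network has the following parts.

\paragraph{Tanks.} A tank with \emph{lead} $\lambda$ is a node $x$ with an edge $(s,x)$ of time $\lambda$ and an edge to an exit of its own, its \emph{drain}. \emph{Token $a$} is the slot of $(s,x)$ that reaches $x$ at time $a-\sigma$.

\paragraph{Feeders.} Let $D=\lceil\log_2W\rceil$. A feeder consists of a tank $x=y_0$ and nodes $y_1,\dots,y_D,z$. There are two edges from $y_{l-1}$ to $y_l$, of times $0$ and $2^{l+1}$. There is an edge $(y_D,z)$, whose slot at time $j-\sigma$ is called \emph{ticket $j$}. An edge of time $\sigma+1$ leads from $z$ to an exit of its own, its \emph{spill}. A direct route can combine ticket $j$ with token $j-4h$ for each $0\le h<2^D$, in exactly one way.

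\paragraph{Gates and the switch.} Every rule has an exit, its \emph{gate}, which has the head and premises of the rule. One more gate, the \emph{start gate}, has head $I$ and no premises. A further exit, the \emph{switch}, has no head. Its only premise is the output signal with delay $2$.

\paragraph{Wires.} Let $\delta_1<\dots<\delta_r$ be the delays of all premises on a signal $w$. The wire of $w$ is a path $v_0,u_1,v_1,\dots,u_r,v_r$. Its edge $(u_i,v_i)$ is \emph{tap $i$}. The wire is connected as follows.
\begin{itemize}
\item It has a \emph{writing feeder} with lead $2\sigma+1$ and an edge $(z,v_0)$ of time $\sigma$.
\item Each tap $i$ has a \emph{reading feeder} with lead $2\sigma$ and an edge $(z,u_i)$ of time $\sigma-\delta_i$.
\item An edge of time $\delta_i$ leads from $v_i$ to the exit that has the premise $(w,\delta_i)$.
\item An edge leads from $v_r$ to every gate with head $w$.
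\end{itemize}

\paragraph{Timers.} Every gate, every spill and the switch has a tank of its own with lead $1$, its \emph{timer}. The edge from the timer to the exit has time $\Delta+1$ for a spill, and $\Delta+\sigma$ otherwise.

\paragraph{Backups.} A \emph{backup} edge leads from $s$ to every gate and every spill. Its time is $C$, except that for the start gate it is $\Lambda(\sigma+B)-1$.

\paragraph{The hall.} The hall is a path $\hat u_1,\hat v_1,\dots,\hat u_K,\hat v_K$, followed by an edge to the switch. The edge $(s,\hat u_1)$ has time $C$, and $(s,\hat u_i)$ has time $C+1$ for $i>1$. An edge of time $i$ leads from $\hat v_i$ to \emph{hall exit $i$}.

\paragraph{The second source.} All exits other than the hall exits are called \emph{inner}. Let $E$ be their number. The source $s'$ has an edge to every inner exit and holds $E(C-\Delta)$ people.

\medskip
The network is acyclic. We analyze it with an unlimited number of people at $s$. A run with finitely many people at $s$ is a prefix of such a run.

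\subsection{Analysis of the Network}
\begin{lemma}\label{lem:basic}
Every run has the following properties.
\begin{enumerate}
\item All chosen routes are direct, and every inner exit is used in every round.
\item In rounds $-C,\dots,-\Delta-1$ only $s'$ is used. After them it is empty.
\item In round $\theta\ge-\Delta$ every drain takes token $\theta+\sigma$ of its tank. No token $a\ge2$ is ever available to another exit.
\item The spills use their timers exactly in rounds $-\Delta,\dots,0$. The gates and the switch use theirs exactly in rounds $-\Delta,\dots,\sigma-1$.
\item In round $\theta\ge0$ the switch either reserves the whole hall at time $\theta$ or does not use the hall. Call $\theta$ \emph{closed} or \emph{open} accordingly. For $\theta\ge1$, hall exit $i$ is used in round $\theta+i$ exactly when $\theta$ is open. It is not used before round $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
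We use induction on the rounds. Routes from $s'$ have length $0$, routes from $s$ have positive length, and the hall cannot be reached before time $0$. This gives part 2.

Token $\theta+\sigma$ reaches its tank at time $\theta$. The drain is at distance zero from the tank, and all other exits are at positive distance. So in round $\theta\ge-\Delta$ only the drain can use this token, and it is the drain's only direct route from $s$. The departure time is at least $-\Delta-2\sigma-1\ge-C$. Since $\sigma-\Delta=2$, this gives part 3.

In round $\theta$ the direct timer route uses token $\theta+1$ for a spill, and token $\theta-\Delta$ otherwise. It is available exactly when this number is at most $1$. Its length is at most $2\sigma-1$, and every other route from $s$ to the same exit has length at least $2\sigma$. This gives part 4.

In round $\theta\ge0$, only the switch can use the hall at time $\theta$. The whole hall gives it a route of length $C$, and any proper part gives length $C+1$. This proves the first claim of part 5.

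So in every round each inner exit has a direct route that no other exit can take away. It is the edge from $s'$, a token, a timer, a backup or the whole hall. Direct routes are preferred, so all inner exits are filled by direct routes.

It remains to treat the hall exits. A route to hall exit $i$ in round $\theta+i$ must use $(\hat u_i,\hat v_i)$ at a time at most $\theta$. At time $0$ the hall is reachable only through $(\hat u_1,\hat v_1)$, and this slot is taken by hall exit $1$ in round $1$. The slots of $(\hat u_i,\hat v_i)$ at times $1,\dots,\theta-1$ are reserved by induction. If $\theta\ge1$ is closed, there is therefore no route at all. If it is open, the slot at time $\theta$ is still free, because hall exits with larger numbers reach it only in later rounds. For $i>1$, the edge $(\hat u_{i-1},\hat v_{i-1})$ is already reserved at that time. So hall exit $i$ takes the direct route through $(s,\hat u_i)$. This completes parts 1 and 5.
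\qed
\end{proof}

We need three facts about feeders.

\begin{observation}\label{obs:feeder}
\begin{enumerate}
\item For $c\in\{0,1,2,3\}$, the sequence $\psi(c),\psi(c+4),\dots$ lists the integers $a\le1$ with $a\equiv c\pmod4$ in decreasing order. Also $\psi(j+2)=\psi(j)-2$.
\item For $0\le j<W$, the connections from token $\psi(j)$ to ticket $j$ exist and share no slot with each other.
\item A direct route of round $\theta$ that uses token $a$ of a tank with lead $\lambda$ has length $\theta-a+\sigma+\lambda$.
\end{enumerate}
\end{observation}
\begin{proof}
Part 1 follows from $\psi(0),\dots,\psi(3)=0,1,-2,-1$ and $\psi(j+4)=\psi(j)-4$. Part 3 is immediate.

For part 2, the connection takes the long edge into $y_l$ exactly when the bit of value $2^l$ in $j$ is one. Let $\rho=j\bmod2^{l+1}$. The connection passes $y_l$ at time $\rho-(j-\rho)-\sigma$. This time determines $\rho$ by its residue modulo $2^{l+1}$, and then it determines $j$.
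\qed
\end{proof}

\begin{lemma}\label{lem:sim}
At the start of round $\theta$, for $0\le\theta\le W$, the following statements hold.
\begin{enumerate}
\item In every feeder, the used tickets are all $j$ with $0\le j\le\theta-2$, and possibly $\theta-1$ if $\theta\ge1$. Ticket $j$ was used with token $\psi(j)$.
\item No edge of a wire is reserved at time $\theta$ or later. For $\theta-\delta_i\le j<\theta$, tap $i$ of the wire of $w$ is reserved at time $j$ exactly when $w$ holds at $j$.
\end{enumerate}
Moreover, a time $0\le\theta<W$ is closed exactly when the output holds at $\theta-2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, no ticket or wire is used before round $0$. Assume both statements for some $\theta<W$. By statement 1, Lemma~\ref{lem:basic}(3) and Observation~\ref{obs:feeder}(1), the largest token available to a ticket congruent to $\theta$ modulo $4$ is at most $\psi(\theta)$. For tickets congruent to $\theta+2$, it is at most $\psi(\theta)-2$.

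\textbf{Spills.} For $\theta\ge1$, a spill can use only ticket $\theta-1$ or its backup. If the ticket is free, the best token for it is $\psi(\theta-1)$. The resulting length is at most $\Lambda(\theta)+2<C$, so the spill takes this ticket and token. The other exits can use only tickets and tokens of the same parity as $\theta$.

If $\theta<\sigma$, the gates and the switch use their timers, no signal holds, and we are done. Let $\theta\ge\sigma$. We list the direct routes through wires.

\textbf{Routes through a premise.} A route that leaves a wire by the edge for the premise $(w,\delta_i)$ passes the wire at time $\theta-\delta_i$. If it comes from the writing feeder, it needs ticket $\theta-\delta_i$. If it comes from reading feeder $h<i$, it needs ticket $\theta-\delta_i+\delta_h$. Both numbers lie in $[0,\theta-2]$, so these tickets are used.

The route must therefore come from reading feeder $i$, with ticket $\theta$. By statement 2, such a route is available exactly when $w$ does not hold at $\theta-\delta_i$. The shortest one uses token $\psi(\theta)$ and has length $\Lambda(\theta)$. We call it a \emph{reading route}.

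\textbf{Routes through the head.} A route that enters a gate from the end of the wire of its head passes that wire at time $\theta$. From the writing feeder it needs ticket $\theta$. The shortest such route uses token $\psi(\theta)$, has length $\Lambda(\theta)+1$, and covers the whole wire. We call it a \emph{writing route}. From reading feeder $h$ the route needs ticket $\theta+\delta_h\equiv\theta+2\pmod4$, so its length is at least $\Lambda(\theta)+2$.

\textbf{The order of the choices.} CCRP takes direct routes in order of length. The reading, writing and spill routes above are shorter than $C$, so they leave after time $-C$. By Observation~\ref{obs:feeder}(2), routes with different tickets do not obstruct each other inside a feeder.

Reading routes for different premises use different feeders and taps. So every gate with a failing premise takes a reading route. The remaining gates of rules are those whose premises all hold. For each signal that is the head of such a gate, one of these gates takes the writing route. This blocks the wire at time $\theta$, and the other gates with this head take their backups.

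The start gate compares $\Lambda(\theta)+1$ with $\Lambda(\sigma+B)-1$. As $\sigma+B$ is even, it takes the writing route exactly when $\theta<\sigma+B$.

Thus the wire of $w$ is reserved at time $\theta$ exactly when $w$ holds at $\theta$. The only other new reservations on wires are on taps $i$ at times $\theta-\delta_i$. Both statements follow for $\theta+1$.

Finally, the switch takes its reading route, of length $\Lambda(\theta)<C$, unless the output holds at $\theta-2$. In that case it takes the hall.
\qed
\end{proof}

\begin{lemma}\label{lem:late}
Every time $\theta\ge W+4$ is closed.
\end{lemma}
\begin{proof}
At the start of round $W$, every feeder has used the tokens $\psi(0),\dots,\psi(W-2)$. From then on, every token of a feeder that is available to the switch is at most
\[
\max\{\psi(W-1),\dots,\psi(W+2)\}=3-W.
\]
So a direct route to the switch through a feeder has length at least $\theta+W-3+3\sigma>C$. The timer route is not available, and the switch takes the hall.
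\qed
\end{proof}

\subsection{Lower Bounds}
We now measure the evacuation time from the start of the clock again.

\begin{theorem}\label{thm:exp}
Fix $0<\epsilon<1$. Given an acyclic network with unit capacities, two sources and one sink, and a number $T$, all in binary, it is EXPTIME-complete to distinguish the following cases.
\begin{enumerate}
\item Every run of CCRP under the shortest path rule has evacuation time at most $T$.
\item Every such run has evacuation time greater than $m^{1-\epsilon}T$.
\end{enumerate}
The same holds for the no-wait variant.
\end{theorem}
\begin{proof}
A run has at most $p$ iterations and ends by time $p(L+1)$, where $L$ is the length of a longest path. It can be simulated on the time-expanded network in exponential time.

For hardness, let $M$ decide a language in EXPTIME, so that $q$ is polynomial in $|\omega|$. Use the network above with $KW/2$ people at $s$, and let $T=7W$. Note that $C\le5W$.

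Suppose $M$ rejects. By Lemma~\ref{lem:sim}, the times $1,\dots,W-1$ are open. With unlimited supply, the hall exits would admit at least $K(W-1)\ge KW/2$ people by round $W+K$. So the evacuation time is at most $C+W+K\le T$.

Suppose $M$ accepts. By Lemmas~\ref{lem:sim} and~\ref{lem:late}, all open times lie in $[0,H+2)\cup[W,W+4)$. The hall exits therefore admit at most $K(H+6)\le KW/4$ people. At least $KW/4$ people from $s$ use inner exits, at most $E$ per round, and all after $s'$ is empty. The evacuation time is at least
\[
\frac{KW}{4E}=\frac{K}{28E}\,T.
\]
The number $E$ is $\mathrm{poly}$ and does not depend on $K$. Also $m\le5K+\mathrm{poly}\cdot\log W$. So we can choose $K=\mathrm{poly}$, with a degree depending on $\epsilon$, such that $m\le6K$ and $K/(28E)>(6K)^{1-\epsilon}$.

The whole construction takes polynomial time. By Lemma~\ref{lem:basic}(1), it makes no difference whether waiting is allowed.
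\qed
\end{proof}

\begin{theorem}\label{thm:time}
Fix $0<\epsilon<1$, and let $N$ denote the input length. For the networks of Theorem~\ref{thm:exp}, no deterministic multitape Turing machine running in time $p^{1-\epsilon}N^{O(1)}$ always outputs a number in $[T^*,m^{1-\epsilon}T^*]$, where $T^*$ is the evacuation time of some run of CCRP under the shortest path rule.
\end{theorem}
\begin{proof}
By the time hierarchy theorem \cite{hs}, some language can be decided in time $O(2^{|\omega|})$ but not in time $O(2^{(1-\epsilon/2)|\omega|})$. Apply the reduction to it with $q=|\omega|+O(1)$. By Lemma~\ref{lem:rules}, $W\le2^q\,\mathrm{poly}$. Hence
\[
p=KW/2+E(C-\Delta)\le2^q\,\mathrm{poly}\qquad\text{and}\qquad N\le\mathrm{poly}.
\]
Comparing the output with $m^{1-\epsilon}T$ would decide the language in time $2^{(1-\epsilon)|\omega|}\,\mathrm{poly}$, a contradiction.
\qed
\end{proof}

\begin{remark}
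Turing machines simulate random access machines with logarithmic cost with polynomial overhead. So on those machines, time $p^cN^{O(1)}$ is impossible for some constant $c>0$.
\end{remark}

\begin{remark}
In our networks the optimal evacuation time lies between $2W$ and $7W$. The source $s'$ needs $C-\Delta$ rounds, and everybody at $s$ can be sent through the hall exits. So it is equally hard to tell whether CCRP will be within a factor $4$ of the optimum or will miss it by a factor $m^{1-\epsilon}$.
\end{remark}

\section{The Dijkstra Rule}
Lemma~\ref{lem:ssep} depends on the tie rule. We now show that under the Dijkstra rule one source and small travel times already give a hard problem.

A \emph{ranked network} is an acyclic unit capacity network with one source $s$, in which every node ranks its incoming edges. An edge is \emph{tight} if it attains the earliest arrival label of its head. The route is traced back from $t$ along the best ranked tight edges.

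\begin{lemma}\label{lem:rank}
A ranked network can be converted in polynomial time into an acyclic unit capacity network on which the Dijkstra rule chooses the corresponding routes. All arrival times increase by the same known amount. The new travel times are positive and exceed the old ones by $O(m^2)$.
\end{lemma}
\begin{proof}
Let $d$ be the largest indegree and $h$ a topological numbering with $h(s)=0$. Take an edge $(v,w)$ with time $\tau$ and rank $\rho\in\{1,\dots,d\}$, where rank $1$ is best. Subdivide it into two edges of total time $\tau+(d+1)(h(w)-h(v))$, the second of which has time $d+1-\rho$.

Nobody ever waits at a new node, so the label of every old node $v$ increases by $(d+1)h(v)$. Among the tight edges into an old node, the best ranked one has the tail with the strictly smallest label. This tail is scanned first and remains the predecessor.
\qed
\end{proof}

\begin{theorem}\label{thm:pspace}
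Deciding whether CCRP under the Dijkstra rule finishes by a given time is PSPACE-complete, when $p$ is written in binary and equal labels are scanned in a fixed order. Hardness holds for acyclic networks with one source, one sink, unit capacities and polynomially bounded travel times, whatever the order of scanning equal labels.
\end{theorem}
\begin{proof}
Labels never decrease, and an edge is always entered at the first slot with spare capacity. So it suffices to store the last used slot of each edge and its load. This takes polynomial space.

For hardness, take a one-tape machine that works on $S$ cells, with $S$ polynomial in its input length, and that repeats its final configuration forever. Introduce a variable for each cell and each possible content, including the head and state. One step is described by polynomially many rules. Each makes a variable true when the at most three variables for the relevant cells were true. One more variable, $\mathit{acc}$, has rules that make it true after an accepting configuration. Let $Y$ be the number of variables. At every step exactly $S$ variables other than $\mathit{acc}$ are true.

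\textbf{Construction.} We build a ranked network. Travel times are zero unless stated otherwise. A node $z$ has $Z$ parallel edges from $s$ and $Z$ parallel edges to $t$, where $Z$ exceeds the number of exits below. Each variable $y$ has a node $x_y$. The edge $(s,x_y)$ has time $1$ if $y$ is initially true, and time $0$ otherwise.

A \emph{wire} is now a path $u_1,v_1,\dots,u_r,v_r$ with $r\ge1$, together with edges $(z,u_i)$. Each $u_i$ with $i>1$ ranks $v_{i-1}$ before $z$. Every variable has a wire with a tap $(u_i,v_i)$ for each rule that has the variable as a premise. A \emph{guard} wire has a tap for every rule. Taps appear on each wire in one fixed order of the rules.

There are also nodes $a,b,b'$ and edges $(z,a)$, $(a,b)$, $(b,b')$. The node $b$ has a second, lower ranked edge from the end of the guard.

The sink ranks the following exits in the order given, and then the edges from $z$. For each exit we list the tails of its incoming edges by rank.
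\begin{enumerate}
\item Exit $e_1$: the source $s$ with time $1$, then $b'$.
\item Exit $e_2$: the node $a$, then $z$.
\item Exit $e_3$: the node $b'$, then $z$.
\item A \emph{copy exit} for each $y$: the node $x_y$ with time $1$, then the end of the wire of $y$.
\item A \emph{rule exit} for each rule, in the fixed order: the heads of its taps on the guard and on the wires of its premises, then $x_y$ for its conclusion $y$, then $z$.
\end{enumerate}

\textbf{The rounds.} We show by induction that round $\theta$ uses every exit once, in the order above, and then uses up the edges from $s$ to $z$ at time $\theta$. No route waits after leaving $s$. After the round, the slots of $(s,x_y)$ that arrive before time $\theta$ are all used, and a free slot arrives at time $\theta$ exactly when $y$ is false at step $\theta$.

At the start of round $\theta$, the node $z$ has label $\theta$. It keeps this label until all exits are served, since $Z$ is large. The nodes of the wires and $a,b,b'$ also have label $\theta$. A node $x_y$ may have label $\theta-1$, but all earlier slots from the exits to $t$ are used.

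In round $0$, exit $e_1$ takes the path $z,a,b,b'$. Then $e_2$ and $e_3$ use their edges from $z$, and the guard stays free. The copy exits take their wires, and every rule exit takes its guard tap. No edge $(s,x_y)$ is used, so the claim holds by the choice of their travel times.

In round $\theta\ge1$, exit $e_1$ takes its edge from $s$. Then $e_2$ takes $(z,a)$, and so $e_3$ reserves the whole guard. If $y$ was false at step $\theta-1$, its copy exit takes the free slot that reaches $x_y$ at time $\theta-1$. Otherwise it reserves the whole wire of $y$. Now every $x_y$ has label $\theta$.

A rule exit with a false premise takes a route through one of its own taps. This route may also cover earlier taps of that wire, but those belong to exits already served. A rule exit whose premises were all true takes the slot reaching $x_y$ at time $\theta$, or uses $z$ if another rule exit has taken it. This proves the claim.

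\textbf{Counting.} By the end of round $\theta\ge1$, exactly $Z(\theta+1)$ people have passed through $z$, and $\theta$ people have used $(s,e_1)$. The edge $(s,x_y)$ has been used $\theta$ times, minus one if $y$ is initially true, plus one if $y$ is true at step $\theta$. The total is
\[
Z(\theta+1)+(Y+1)\theta,
\]
plus one if $\mathit{acc}$ is true at step $\theta$. Let $\theta^*$ exceed the number of configurations, and put $p=Z(\theta^*+1)+(Y+1)\theta^*+1$. The evacuation ends by time $\theta^*$ exactly when the machine accepts. Lemma~\ref{lem:rank} completes the proof.
\qed
\end{proof}

\section{Conclusion and Future Work}
Under the shortest path rule, the plan of CCRP for one source is described by at most $m$ paths. With a second source and large travel times, no polynomial time algorithm can even approximate its evacuation time, although the optimum is computable in polynomial time. Under the Dijkstra rule, the exact evacuation time is PSPACE-complete for a single source. The following questions remain open.
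\begin{itemize}
\item Does Theorem~\ref{thm:alg} extend to networks with cycles, or to waiting at intermediate nodes?
\item Do the lower bounds hold for planar networks with two-way corridors?
\item Does the exponent $1-\epsilon$ of Theorem~\ref{thm:time} hold for random access machines?
\end{itemize}

\end{document}
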